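# On the Worst-Case Number of Iterations of the Interval-Passing Algorithm for Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The termatiko sets of Yakimenka and Rosnes describe the signals that the interval-passing algorithm (IPA) never recovers. We determine how fast the IPA can recover every $k$-sparse nonnegative signal of length $n$, over all choices of the measurement matrix. Recovery in $j$ rounds is possible with $O(k^{1+1/(2^j-1)}\ln(en/k))$ measurements. Every matrix with fewer than $n/3$ rows needs that many, up to a factor $O(1+2^{-j}\ln k)$. The constants are independent of $j$, which allows us to find the optimal number of rounds to within two. With an order-optimal number of measurements, it is $\log_2\ln k+O(1)$, whereas the previous guarantee was $O(\ln k)$. We also find the order of the optimal number of rounds under a column-weight constraint, and show that matrices with constant row weight cannot attain the optimal trade-off. The same bounds hold for parallel peeling decoding of worst-case erasures.

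## I. Introduction

Compressed sensing [3], [4] recovers a sparse vector from a short list of linear measurements. For nonnegative signals, one of the simplest decoders is the interval-passing algorithm (IPA) of Chandar, Shah, and Wornell [5], extended to real matrices in [6] and closely related to the decoder of counter braids [7]. Yakimenka and Rosnes [1], [2] proved that the IPA fails exactly when the support of the signal contains a nonempty *termatiko set*, and they raised the problem of designing matrices without small termatiko sets.

The IPA is used because it is fast, but termatiko sets only describe its behavior after arbitrarily many iterations. With a fixed iteration budget, the design problem is to avoid the supports that survive that budget. The two extreme cases are understood.

- Recovery of all $k$-sparse signals in one round requires a superimposed code [8]. This takes $\Omega(k^2\ln n/\ln k)$ rows when $k\le\sqrt n$ [9]–[11].
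- Expander graphs give recovery from $O(k\ln(en/k))$ measurements in $O(\ln k)$ rounds [5].

To our knowledge, the trade-off between these extremes was not known, nor was it known whether $\ln k$ rounds are needed in the second case.

This paper treats every budget. Let $m_j(n,k)$ be the least number of rows of a nonnegative matrix with which the IPA recovers all $k$-sparse nonnegative signals in $j$ rounds. With $L=\ln(en/k)$ and $K=k^{1/(2^j-1)}$, we prove that
$$
\min\Big\{\frac n3,\ \Omega\Big(\frac{kKL}{\ln(eK)}\Big)\Big\}\ \le\ m_j(n,k)\ \le\ O(kKL),
$$
with absolute constants. The optimal exponents of $k$ for one, two, three, and four rounds are therefore $2$, $4/3$, $8/7$, and $16/15$. If $m=QkL<n/3$ measurements are available and $Q$ exceeds an absolute constant, the optimal number of rounds is within two of
$$
\log_2\Big(1+\frac{\ln k}{\ln Q}\Big).
$$
These results also hold for the peeling decoder of a linear code that must correct every pattern of $k$ erasures.

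The closest earlier results concern a single round that leaves a prescribed number of errors. The corresponding matrices are called selectors or list-disjunct matrices, and their size is known up to a logarithmic factor [12]–[14]. Our construction stacks such matrices, in the manner of Komlós and Greenberg [15], with parameters chosen to make the number of errors fall doubly exponentially.

The main work is the converse. Single-round lower bounds do not compose, because the bad input that they supply for one round need not be a possible output of the preceding round. We therefore find a large set of columns in which *every* small subset can be hidden by few other columns. The proof borrows the removal of heavy columns and the counting of small row sets from [10], [11], and the device of fixing witnesses before sampling from [16], [17].

The exponent $1+1/(2^j-1)$ also arises in parallel maximum finding, through the recursion in Valiant's work [18]. Doubly logarithmic peeling times are known for random hypergraphs [19], but those results concern a typical support. Here one matrix must handle all supports.

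## II. Notation and Background

This section fixes the notation, which mostly follows [1], and writes the IPA as a single recursion.

### A. Measurement Matrices and Tanner Graphs

Let $A=(a_{cv})$ be a nonnegative real $m\times n$ matrix without zero columns. The decoder receives $y=Ax$, where $x\in\mathbb R_{\ge0}^n$ is $k$-sparse, i.e., has at most $k$ nonzero entries. Every row counts as a measurement, even if it is redundant. The *weight* of a row or column is its number of nonzero entries.

We identify the columns with the variable nodes $V$ of the Tanner graph, and the rows with its measurement nodes. Row $c$ and column $v$ are adjacent if $a_{cv}>0$. The neighborhood of a node or of a set of nodes is denoted by $\mathcal N(\cdot)$. For $X\subseteq V$, let
$$
\Gamma(X)=\{v\in V:\ \text{every } c\in\mathcal N(v)\text{ has a neighbor in }X\setminus\{v\}\}.
$$
We say that $X$ *hides* the columns in $\Gamma(X)$. The map $\Gamma$ is monotone, $\Gamma(\varnothing)=\varnothing$, and adding rows can only shrink $\Gamma(X)$. A set $S$ is a *stopping set* if $S\subseteq\Gamma(S)$.

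Replacing the nonzero entries of $A$ by ones gives a parity-check matrix of a binary code, which we call the *code of $A$*. The support of each of its codewords is a stopping set.

### B. Interval-Passing Algorithm

Start from $\hat x^{(0)}=0$. In round $j\ge1$, compute on every edge
$$
r^{(j)}_{c\to v}=\frac1{a_{cv}}\Big(y_c-\sum_{v'\in\mathcal N(c)\setminus\{v\}}a_{cv'}\hat x^{(j-1)}_{v'}\Big),
$$
and set
$$
\hat x^{(j)}_v=
\begin{cases}
\min_{c\in\mathcal N(v)} r^{(j)}_{c\to v}, & j\text{ odd},\\[2pt]
\max\big\{0,\ \max_{c\in\mathcal N(v)} r^{(j)}_{c\to v}\big\}, & j\text{ even}.
\end{cases}
$$
This is [1, Alg. 1] with its initialization counted as round one. In the notation used there, $\hat x^{(j)}$ is the upper bound $M^{(j-1)}$ for odd $j$ and the lower bound $\mu^{(j-1)}$ for even $j$. The other bound computed in the same iteration repeats its previous value. The IPA *recovers $x$ in $j$ rounds* if $\hat x^{(j)}=x$.

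## III. Failing Sets for a Bounded Number of Rounds

In this section, we describe the errors that remain after each round, introduce the obstruction used in the converse, and state the main theorem.

### A. Error Sets

Let $T=\operatorname{supp}(x)$ and $E_j=\{v:\hat x^{(j)}_v\ne x_v\}$. The following recursion is implicit in the proof of [1, Lem. 1].

**Lemma 1.** *We have $E_0=T$. For $j\ge1$, $E_j=\Gamma(E_{j-1})$ if $j$ is odd, and $E_j=T\cap\Gamma(E_{j-1})$ if $j$ is even.*

*Proof:* Substituting $y=Ax$ gives
$$
r^{(j)}_{c\to v}=x_v+\frac1{a_{cv}}\sum_{v'\in\mathcal N(c)\setminus\{v\}}a_{cv'}\big(x_{v'}-\hat x^{(j-1)}_{v'}\big).
$$
By induction, $\hat x^{(j)}\ge x$ for odd $j$ and $\hat x^{(j)}\le x$ for even $j$. The terms of the sum therefore cannot cancel, and $r^{(j)}_{c\to v}=x_v$ exactly when $c$ has no neighbor in $E_{j-1}\setminus\{v\}$. In an odd round, $\hat x^{(j)}_v=x_v$ exactly when such a row $c\in\mathcal N(v)$ exists. In an even round, this equality holds exactly when such a row exists or $x_v=0$. ∎

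**Definition 1.** The *$j$-round termatiko distance* $h_j(A)$ is the least size of a support $T$ with $E_j\ne\varnothing$, or $\infty$ if there is none.

Thus $m_j(n,k)$ is the least number of rows of a matrix with $n$ columns and $h_j(A)>k$. The sequence $h_1\le h_2\le\cdots$ eventually equals the termatiko distance, by [2, Thm. 3].

The *parallel peeling decoder* is told the set $T$ of erased positions. In each round, it resolves every position that is the only unresolved neighbor of some row. Its unresolved sets satisfy
$$
F_0=T,\qquad F_j=T\cap\Gamma(F_{j-1}).
$$
Lemma 1 and induction give $F_j\subseteq E_j$.

### B. Towers

**Definition 2.** A *tower of height $j$* is a sequence $X_0,\dots,X_j$ of subsets of $V$ such that $X_j\neq\varnothing$ and $X_i\subseteq\Gamma(X_{i-1})$ for $1\le i\le j$. Its *size* is $|X_0\cup\dots\cup X_j|$.

A nonempty stopping set $S$ gives the tower $S,\dots,S$ of any height.

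**Lemma 2.** *If $T$ is the union of a tower of height $j$, then $F_j\ne\varnothing$. In particular, $h_j(A)\le|T|$.*

*Proof:* We have $X_0\subseteq F_0$. If $X_{i-1}\subseteq F_{i-1}$, then $X_i\subseteq T\cap\Gamma(F_{i-1})=F_i$. Hence $\varnothing\neq X_j\subseteq F_j\subseteq E_j$. ∎

### C. Measurements Versus Rounds

**Theorem 1.** *Let $2\le k\le n$ and $j\ge1$ be integers, $L=\ln(en/k)$, and $K=k^{1/(2^j-1)}$. Then*
$$
\min\Big\{\frac n3,\ 10^{-7}\,\frac{kKL}{\ln(eK)}\Big\}\ \le\ m_j(n,k)\ \le\ \min\{n,\ 5200\,kKL\}.
$$
*The upper bound is attained by binary matrices. The same bounds hold for the least number of rows with which parallel peeling resolves every set of at most $k$ erasures in $j$ rounds.*

Section IV proves the upper bound for the IPA, and Section V proves the lower bound by constructing towers. By Lemma 2 and the inclusion $F_j\subseteq E_j$, both arguments apply to both decoders. We have not tried to optimize the constants.

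## IV. Layered Measurement Matrices

In this section, we build a matrix from layers, one for each round. When fewer errors remain, a layer of about the same height can reduce their number by a larger factor.

### A. A Single Layer

The following lemma is a standard random expander estimate. We include the proof because the dependence on $R$ matters.

**Lemma 3.** *Let $1\le u\le n$ and $R\ge1$ be real, and let $L_u=\ln(en/u)$. There is a binary matrix with $n$ columns, at most $325\,uRL_u$ rows, and constant column weight at most $5RL_u$, such that $|\Gamma(X)|\le|X|/R$ whenever $|X|\le u$.*

*Proof:* Take $w=\lceil4RL_u\rceil\le 5RL_u$ blocks of $q=\lceil64u\rceil\le65u$ rows. In each block, give each column a single one in a uniformly random row, with all choices independent.

Fix a set $X$ of size $p$, where $1\le p\le u$, and a set $S$ of size $r=\lceil p/R\rceil\le p$. In one block, expose the columns of $X\setminus S$ first and then those of $S$, one at a time. If $S\subseteq\Gamma(X)$, every column of $S$ shares its row with another column of $X\cup S$. At least $r/2$ columns of $S$ must then land in a row that is already occupied. Each does so with conditional probability at most $2p/q\le p/(32u)$. The probability of this event in one block is thus at most
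$$
2^r\Big(\frac p{32u}\Big)^{r/2}=\Big(\frac p{8u}\Big)^{r/2}.
$$

Put $z=\ln(u/p)\ge0$. Since $rw/2\ge2pL_u$ and $\ln8>2$,
$$
\Pr[S\subseteq\Gamma(X)]\le\exp\big(-2pL_u(z+2)\big).
$$
The number of pairs $(X,S)$ is at most $(en/p)^{2p}\le\exp(2pL_u(z+1))$. The total failure probability is therefore at most $\sum_{p\ge1}e^{-2p}<1$. For some matrix, every nonempty $X$ with $|X|\le u$ satisfies $|\Gamma(X)|\le\lceil|X|/R\rceil-1<|X|/R$. ∎

### B. Stacking the Layers

For $1\le B\le en/k$, define
$$
R_i=4B^{2^{i-1}},\qquad u_0=k,\qquad u_i=\frac{u_{i-1}}{R_i}=4^{-i}kB^{1-2^i}.
$$
For each $i\ge1$ with $u_{i-1}\ge1$, let layer $i$ be the matrix of Lemma 3 with parameters $(u_{i-1},R_i)$. Let $A(k,B)$ be the vertical concatenation of these layers.

We have $u_{i-1}R_i=4^{2-i}kB$. Since $\ln B\le L$ and $L\ge1$, we also have
$$
\ln\frac{en}{u_{i-1}}=L+(i-1)\ln4+(2^{i-1}-1)\ln B\le2^iL .
$$
Layer $i$ thus has at most $5200\cdot2^{-i}kBL$ rows and column weight at most $5\cdot2^iR_iL$. In total, $A(k,B)$ has at most $5200\,kBL$ rows. For every $i\ge1$,
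$$
|X|\le u_{i-1}\quad\Longrightarrow\quad|\Gamma(X)|\le|X|/R_i\le u_i. \tag{1}
$$
This includes the case $u_{i-1}<1$, in which $X$ is empty.

*Proof of the upper bound in Theorem 1:* The identity matrix gives $m_j(n,k)\le n$, which suffices if $kK>n$. Otherwise, use $A(k,K)$. Lemma 1 gives $E_i\subseteq\Gamma(E_{i-1})$, so (1) implies $|E_i|\le u_i$ for every $k$-sparse signal. Finally, $u_j=4^{-j}<1$. ∎

## V. Small Towers in Arbitrary Matrices

In this section, we prove the converse. The idea is that $t$ greedily chosen columns hit all but $m/t$ rows of every other column. A set of $s$ columns can then be hidden by about $t+sm/t$ columns, which is of order $\sqrt{sm}$ for the best $t$. Starting from $s=1$ and repeating $j$ times gives a tower of size about $m^{1-2^{-j}}$. The next lemma makes this repetition possible and also supplies the factor $L/\ln(eK)$.

### B.1 Overview of the Parameters

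Each level of the tower is built inside a set of columns $U$. The parameter $t$ bounds the number of greedy choices. The parameter $\lambda$ controls how much of $U$ we give up in return for hiding the remaining columns more cheaply.

### B.2 Hiding Every Small Subset

**Lemma 4.** *Let $U\subseteq V$, let $t,\lambda>0$ be real, and put*
$$
\varphi(s)=\ln\Big(e+\frac m{\lambda s}\Big).
$$
*There is a set $P\subseteq U$ with*
$$
|P|\ge e^{-160\lambda}|U|-t-1-\big(|\mathcal N(U)|-|\mathcal N(P)|\big) \tag{2}
$$
*and the following property. For every real $s>0$ and every $X\subseteq P$ with $|X|\le s$, there is $Y\subseteq U$ such that $X\subseteq\Gamma(Y)$ and*
$$
|Y|\le t+\min\Big\{\frac{2sm}t,\ \ 6s+\frac{6sm\,\varphi(s)}{t\lambda}\Big\}. \tag{3}
$$

*Proof:* The function $\varphi$ is decreasing and at least one, $s\varphi(s)$ is increasing, and
$$
\varphi(s/32)\le\varphi(s)+\ln32\le(1+\ln32)\varphi(s). \tag{4}
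$$

*Step 1: Pruning.* Start with $G=\varnothing$. As long as some column of $U$ has more than $m/t$ neighbors outside $\mathcal N(G)$, add it to $G$. There are only $m$ rows, so $|G|\le t$ at the end.

Let $D$ be the set of columns that are the only neighbor in $U$ of some row, and let $W=U\setminus(G\cup D)$. Then:

- every column of $W$ has at most $m/t$ neighbors outside $\mathcal N(G)$;
- every row of $\mathcal N(W)$ has at least two neighbors in $U$;
- $|D|\le|\mathcal N(U)|-|\mathcal N(W)|$, since each column of $D$ has a row of its own outside $\mathcal N(W)$.

*Step 2: Choice of $P$.* A *$(p,b)$-system* consists of $p$ distinct columns $v_1,\dots,v_p\in W$ and sets $Z_i\subseteq\mathcal N(v_i)$ with $|Z_i|\le b$. The sets may be empty. The *footprint* of the system is $Z_1\cup\dots\cup Z_p$.

Put $a(p)=\lfloor\lambda/\varphi(p)\rfloor$. For each integer $p\ge1$ with $a(p)\ge1$, and each footprint $Z$ of a $(p,a(p))$-system, fix one such system with footprint $Z$. Call it the *representative* of $(p,Z)$.

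These footprints have at most $p\,a(p)$ elements. With $\zeta=e^{-\varphi(p)}\le\min\{1,\lambda p/m\}$, their number for a given $p$ is at most
$$
\sum_{i\le p\,a(p)}\binom mi\le\zeta^{-p\,a(p)}(1+\zeta)^m\le e^{2\lambda p}.
$$

Let $\rho=e^{-160\lambda}$, and choose $P$ uniformly among the subsets of $W$ of size $\lfloor\rho|W|\rfloor$. Any $g$ given columns all lie in $P$ with probability at most $\rho^g$. A given representative therefore has more than $p/32$ columns in $P$ with probability at most $2^p\rho^{p/32}=2^pe^{-5\lambda p}$.

If $\lambda<1$, there are no representatives. Otherwise, the probability that some representative has more than a fraction $1/32$ of its columns in $P$ is at most
$$
\sum_{p\ge1}(2e^{-3\lambda})^p\le\sum_{p\ge1}10^{-p}<1.
$$
Fix $P$ for which this does not happen. Inequality (2) follows from $|P|\ge\rho|U|-|G|-|D|-1$ and $\mathcal N(P)\subseteq\mathcal N(W)$.

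*Step 3: Securing footprints.* Say that $Y\subseteq U$ *secures* a row if the row has a neighbor in $Y\setminus P$ or has two neighbors in $Y$. This property is preserved when $Y$ is enlarged. If $v\in P$ and $Y$ secures all rows of $\mathcal N(v)$, then $v\in\Gamma(Y)$.

We claim that, for $p\ge1$ and real $b\ge\lambda/\varphi(p)$, the footprint of any $(p,b)$-system can be secured by at most
$$
6p\beta\ \text{ columns},\qquad\text{where }\beta=b\,\varphi(p)/\lambda\ge1. \tag{5}
$$
We use strong induction on $p$.

If $a(p)=0$, then $\varphi(p)>\lambda$. Taking two neighbors in $U$ of each row in the footprint uses at most $2pb\le2p\beta$ columns.

Suppose that $a(p)\ge1$, so that $a(p)\ge\lambda/(2\varphi(p))$. Split each $Z_i$ into $\lceil b/a(p)\rceil\le2\beta+1\le3\beta$ parts of size at most $a(p)$, allowing empty parts. This expresses the footprint as a union of at most $3\beta$ footprints of $(p,a(p))$-systems. It suffices to secure each of them with $2p$ columns.

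Consider one such footprint and its representative. The columns of the representative that lie outside $P$ number at most $p$, and they secure their own sets $Z_i$. The other $p'\le p/32$ columns, with their sets, form a $(p',\lambda/\varphi(p))$-system. If $p'=0$, we are done. Otherwise the induction hypothesis applies, because $\lambda/\varphi(p)\ge\lambda/\varphi(p')$. By (4) and the monotonicity of $s\varphi(s)$, the number of further columns needed is at most
$$
\frac{6p'\varphi(p')}{\varphi(p)}\le\frac{6(1+\ln32)}{32}\,p<p.
$$
This proves (5).

*Step 4: Hiding $X$.* We may assume that $p=|X|\ge1$. The set $G$ is disjoint from $P$, so it secures $\mathcal N(G)$. The sets $\mathcal N(v)\setminus\mathcal N(G)$, $v\in X$, form a $(p,m/t)$-system.

Taking two neighbors of each row secures its footprint with at most $2sm/t$ columns. Alternatively, apply (5) with $b=\max\{m/t,\lambda/\varphi(p)\}$. This uses at most
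$$
\max\Big\{\frac{6pm\,\varphi(p)}{t\lambda},\ 6p\Big\}\le6s+\frac{6sm\,\varphi(s)}{t\lambda}
$$
columns. The smaller of these two sets, together with $G$, is the required $Y$. ∎

### B.3 Building the Tower

*Proof of the lower bound in Theorem 1:* By Lemma 2, we may assume that $A$ has no tower of height $j$ and size at most $k$. It then has no nonempty stopping set of size at most $k$, so its code has no nonzero codeword of weight at most $k$. The Hamming bound gives
$$
2^m\ge\binom n{\lfloor k/2\rfloor}\ge(2n/k)^{k/3},\qquad\text{and hence}\qquad m\ge kL/3. \tag{6}
$$
This proves the bound when $K<72$.

Assume from now on that $K\ge72$ and $m<n/3$, and put $\Lambda=\ln(n/(3m))>0$. We show that
$$
m>10^{-6}\,kK\max\{1,\ \Lambda/\ln K\}. \tag{7}
$$
Suppose that (7) is false. Define
$$
s_i=4^{i-1}kK^{1-2^i}\quad(0\le i\le j),\qquad
t_i=\frac{s_{i-1}}3,\quad\lambda_i=\frac{2^{-i}\Lambda}{160}\quad(1\le i\le j).
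$$
Then $s_0=k/4$, $s_j=4^{j-1}\ge1$, and
$$
\frac{s_i}{s_{i-1}}=\frac{s_{i-1}}{4^{i-3}kK}=\frac4{K^{2^{i-1}}}\le\frac1{18}. \tag{8}
$$
In particular, $\sum_is_i\le k/2$ and $\sum_it_i\le k/6$.

Put $U_0=V$. For $i=1,\dots,j$, let $U_i$ be the set $P$ given by Lemma 4 for $(U_{i-1},t_i,\lambda_i)$. When (2) is iterated, the nonnegative terms $|\mathcal N(U_{i-1})|-|\mathcal N(U_i)|$ sum to at most $m$. Hence
$$
|U_j|\ge e^{-\Lambda}n-\frac k6-j-m\ge3m-\frac k3-m>0.
$$
Here $j\le k/6$ because $k\ge72^j$, and $k/3\le m$ by (6).

Let $X_j$ consist of one column of $U_j$. Given $X_i\subseteq U_i$ with $|X_i|\le s_i$, Lemma 4 provides $X_{i-1}\subseteq U_{i-1}$ with $X_i\subseteq\Gamma(X_{i-1})$. We check that $|X_{i-1}|\le s_{i-1}$. Since (7) is false, one of two cases applies.

*Case 1: $m\le10^{-6}kK$.* By (8),
$$
\frac{2s_im}{t_i}=\frac{6m}{4^{i-3}kK}\,s_{i-1}<\frac{s_{i-1}}3,
$$
so the first bound in (3) suffices.

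*Case 2: $m\le10^{-6}kK\Lambda/\ln K$.* Then
$$
\frac m{\lambda_i}\le1.6\cdot10^{-4}\,\frac{2^ikK}{\ln K},\qquad\text{and so}\qquad\frac m{\lambda_is_i}\le\frac{K^{2^i}}2 .
$$
The function $\varphi$ at level $i$ thus satisfies $\varphi(s_i)\le2^i\ln K$. By (8),
$$
\frac{6s_im\,\varphi(s_i)}{t_i\lambda_i}\le\frac{18\,s_{i-1}}{4^{i-3}kK}\cdot1.6\cdot10^{-4}\cdot4^ikK<\frac{s_{i-1}}3 .
$$
Also $6s_i\le s_{i-1}/3$, so the second bound in (3) suffices.

We obtain a tower of height $j$ and size at most $\sum_is_i\le k/2$. This contradiction proves (7).

Finally, put $z=m/(kK)$. By (7), both $\Lambda$ and $\ln K$ are less than $10^6z\ln K$. Since $\ln(3ez)\le3z$,
$$
L=\Lambda+\ln K+\ln(3ez)\le(2\cdot10^6+3)\,z\ln K .
$$
Therefore $m\ge10^{-7}kKL/\ln(eK)$. ∎

## VI. The Optimal Number of Rounds

In this section, we fix the number of measurements and minimize the number of rounds, first over all matrices and then over sparse or regular ones. Let $J(n,k,m)$ be the least $j$ with $m_j(n,k)\le m$. Throughout, $2\le k\le n$, $L=\ln(en/k)$, and $Q=m/(kL)$.

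### A. Unrestricted Matrices

**Theorem 2.** *There is an absolute constant $Q_0$ such that, if $Q\ge Q_0$ and $m<n/3$, then*
$$
\Big|J(n,k,m)-\log_2\Big(1+\frac{\ln k}{\ln Q}\Big)\Big|\le2 .
$$
*In particular, $J(n,k,m)=\log_2\ln k+O(1)$ when $Q$ is also bounded above.*

*Proof:* Take $Q_0=10^{15}$ and put $\theta=\ln k/\ln Q$. For $j=\lceil\log_2(1+2\theta)\rceil$, we have $K\le\sqrt Q$, so $5200\,kKL\le m$. Theorem 1 gives $J\le\log_2(1+\theta)+2$.

Conversely, suppose that $m_j(n,k)\le m<n/3$. Theorem 1 and the inequality $\ln(eK)\le2\sqrt K$ give
$$
K\le4\cdot10^{14}Q^2. \tag{9}
$$
For $Q\ge Q_0$, this implies $K\le Q^3$. Hence $2^j-1\ge\theta/3$, and $j\ge\log_2(1+\theta)-2$. ∎

The designer does not need to know the sparsity exactly, since one matrix is nearly the fastest for all sparsities at once.

**Proposition 1.** *Let $2\le k_0\le n$ and $m_0=10400\,k_0\ln(en/k_0)$. The matrix $A(k_0,2)$ has at most $m_0$ rows. For every $2\le k\le k_0$, it lets the IPA recover all $k$-sparse signals in at most*
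$$
\log_2\Big(1+\frac{\ln k}{\ln(2k_0/k)}\Big)+3
$$
*rounds. If $m_0<n/3$, this is at most $J(n,k,m_0)+O(1)$.*

*Proof:* The number of rows was bounded in Section IV. Here $u_i=2k_0\,4^{-i}2^{-2^i}$. Let $i$ be the largest index with $u_i\ge k$. Then
$$
2k_0/k<4^{i+1}2^{2^{i+1}}\le2^{2^{i+2}}.
$$
For $I=\lceil\log_2\log_2(2k_0)\rceil$, we have $u_I<1$. By (1), recovery takes at most
$$
I-i\le\log_2\log_2(2k_0)-\log_2\log_2(2k_0/k)+3
$$
rounds, which is the stated bound.

For the last claim, note that (9) does not require $Q\ge Q_0$. With $m=m_0$, we have $Q\le10400\,k_0/k$. Thus $j=J(n,k,m_0)$ satisfies $\ln k/(2^j-1)=O(\ln(2k_0/k))$. ∎

### B. Bounded Column Weight

The last layers of $A(k,B)$ have heavy columns. We now show that fast recovery requires heavy columns.

**Lemma 5.** *If more than $m$ columns of $A$ have weight at most $d$, then $A$ has a tower of height $j$ and size at most $(d+1)^j$.*

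*Proof:* These columns contain the support $S$ of a nonzero codeword of the code of $A$, and $S$ is a stopping set. Let $X_j$ consist of one column of $S$. To form $X_{i-1}$, choose for each $v\in X_i$ and each $c\in\mathcal N(v)$ a neighbor of $c$ in $S\setminus\{v\}$. The resulting tower has size at most $1+d+\dots+d^j\le(d+1)^j$. ∎

**Theorem 3.** *Let $Q\ge Q_0$, $m<n/3$, and $d\ge6400L^2$. Over all matrices with at most $m$ rows and column weights at most $d$, the least number of rounds in which the IPA recovers all $k$-sparse signals is*
$$
\Theta\Big(1+\frac{\ln k}{\ln d}+\ln\Big(1+\frac{\ln k}{\ln Q}\Big)\Big),
$$
*with absolute constants.*

*Proof:* The lower bound follows from Theorem 2 and Lemmas 2 and 5.

For the upper bound, let $B=\min\{\sqrt Q,d^{1/4}\}$, so that $2\le B\le n/k$. Let $I\ge1$ be the largest index with $B^{2^{I-1}}\le d^{1/4}$, and keep only the layers $i\le I$ of $A(k,B)$. The number of rows is at most $5200\,kBL\le m$. Since $2^{I-1}\le d^{1/4}$, the column weight is at most
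$$
\sum_{i\le I}5\cdot2^iR_iL\le80\cdot2^{I-1}d^{1/4}L\le80\sqrt d\,L\le d .
$$
Property (1) still holds for $i\le I$.

Put $I'=\lceil\log_2(1+\ln k/\ln B)\rceil$. If $I'\le I$, then $u_{I'}<1$ shows that recovery is complete after $I'$ rounds. Otherwise, by (1) with $i=I$, every round after round $I$ divides the number of errors by at least $R_I>d^{1/8}$. In both cases, at most $I'+1+8\ln k/\ln d$ rounds are needed. The claim follows from $\ln k/\ln B\le2\ln k/\ln Q+4\ln k/\ln d$. ∎

### C. Constant Row Weight

Several of the matrices studied in [1] have constant row weight. This restriction alone changes the optimal exponent.

**Proposition 2.** *If all rows of $A$ have the same weight, $m<n/2$, and $h_j(A)>k$, then*
$$
\Big(1+\frac{16m}k\ln\frac{8m}k\Big)^j>k .
$$

*Proof:* Let $w$ be the row weight. Since no column is zero, $w\ge n/m>2$. Select each column independently with probability $k/(4n)$. If $Z$ is the number of selected neighbors of a row, then
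$$
\Pr[Z\le1]\le2\,\mathbb E[2^{-Z}]\le2e^{-wk/(8n)}.
$$
Add two neighbors of every row with $Z\le1$. The result is a nonempty stopping set of expected size at most $k/4+4me^{-wk/(8n)}$.

Every such set has more than $k$ elements, so $wk/(8n)<\ln(8m/k)$. The average column weight $mw/n$ is therefore less than $(8m/k)\ln(8m/k)$. At least $n/2>m$ columns have weight at most twice the average, and Lemmas 2 and 5 complete the proof. ∎

For fixed $j$, such matrices need $\Omega(k^{1+1/j}/\ln k)$ rows. Table I compares the exponents. When $k$ is a fixed fraction of $n$, constant row weight forces $\Omega(\ln k)$ rounds, whatever the column weights are.

**Table I.** Exponent of $k$ in the number of measurements, ignoring logarithmic factors.

| Rounds | 1 | 2 | 3 | 4 | $j$ |
|---|---|---|---|---|---|
| All matrices (optimal) | $2$ | $4/3$ | $8/7$ | $16/15$ | $1+1/(2^j-1)$ |
| Constant row weight (lower bound) | $2$ | $3/2$ | $4/3$ | $5/4$ | $1+1/j$ |

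## VII. Conclusion

We have found the optimal exponent in the number of measurements that the IPA needs for each iteration budget. Above a constant multiple of $k\ln(en/k)$ measurements, we have also found the optimal number of rounds to within two. The fastest matrices combine rows of very different weights, and they recover every $k$-sparse signal from $O(k\ln(en/k))$ measurements in $\log_2\ln k+O(1)$ rounds.

The two bounds of Theorem 1 differ by a factor of order $\ln(eK)=1+\ln k/(2^j-1)$, and we have not closed this gap. For $j=1$, it is the classical gap for superimposed codes. The factor cannot be removed from the lower bound for all parameters, since the codes of [8] have $O(k^2)$ rows when $n$ is polynomial in $k$.
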